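\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\operatorname{\mathbf E}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\pos}[1]{\left[#1\right]^{+}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}

\title{Prophet inequality for bipartite matching:\\ a lower bound for static vertex prices with uniform tie breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian matching in a bipartite graph whose edges have independent values and arrive in an unknown fixed order. Gravin and Wang obtained a $3$-approximation to the prophet by posting static vertex prices and taking every feasible edge whose value is at least the sum of its two prices. We prove that no policy of this form has a guarantee better than $8/3$, even if the prices are random and the order does not depend on their realization. The previous lower bound was $7/3$. General online algorithms achieve $(3+\sqrt5)/2<8/3$, so these policies are strictly suboptimal in the worst case. The bound persists if each vertex has a small polynomial number of prices, or if ties are broken by independent coins with a common bias. Our instances have atoms, and the bound does not cover atomless distributions or edge-specific tie breaking. We also show that on multi-graphs the factor $3$ is optimal for prices computed deterministically from the two matrices of statistics that Gravin and Wang use.
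\end{abstract}

\section{Introduction}

A prophet inequality bounds the loss from making decisions online when the input comes from a known distribution. In the original problem of Krengel and Sucheston~\cite{KS77}, a gambler inspects independent non-negative rewards one at a time and may keep one of them. The gambler can secure half of the expected maximum, and no larger fraction is possible in general. Samuel-Cahn~\cite{SC84} reached the same factor with a single threshold. In the worst case, then, a fixed price is as good as any online rule. This remains true for bipartite matching when the vertices of one side arrive online~\cite{FGL15}. We ask whether it remains true when edges arrive online.

\paragraph{Matching.} In the edge arrival model, the edges of a known bipartite graph reveal independent values in an unknown order, and the algorithm builds a matching by irrevocable decisions. Gravin and Wang~\cite{GW19} introduced \emph{vertex-additive} policies for this model. Such a policy fixes a price for every vertex and takes a feasible edge whenever its value is at least the total price of its endpoints. They found prices with approximation guarantee $3$ and proved a lower bound of $2.25$ for all online algorithms. Correa et al.~\cite{CCFPW24} raised the lower bound to $7/3$. Better guarantees have come from online contention resolution schemes~\cite{EFGT22,MMG22,ANN26}. The best one is $(3+\sqrt5)/2\approx2.618$, due to Aminian, Niazadeh and Nuti~\cite[Theorem 2]{ANN26}, and it requires no knowledge of the order.

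\paragraph{Non adaptivity and simplicity.} The algorithm of~\cite{ANN26} has a parameter for every edge and maintains a simulated random matching during its run. A vertex-additive policy has one number per vertex and never updates it. One could hope that a better choice of these numbers would match the more elaborate algorithms. To our knowledge, the existing lower bounds allowed vertex prices to have any guarantee between $7/3$ and $3$.

\paragraph{Our results.} We show that vertex-additive policies cannot have a guarantee better than $8/3\approx2.667$ (Theorem~\ref{th:main}). Together with~\cite{ANN26}, this separates them from general online algorithms. The bound holds on simple graphs and for random prices, against an adversary who sees neither the realized prices nor the values. It also holds when each threshold is the minimum of $n^{\alpha}$ vertex-additive thresholds. Here $n$ is the number of vertices per side, and $\alpha>0$ depends on how closely we approach $8/3$.

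As in~\cite{GW19}, distributions may have atoms, and an edge whose value equals its threshold is accepted. Theorem~\ref{th:ties} extends the bound to vertex-additive policies that accept such edges independently with a common probability of their choice. Our construction relies on many edges having the same value. We make no claim for atomless distributions or for tie-breaking probabilities that vary from edge to edge.

The prices in~\cite{GW19} depend only on the probability that each pair of vertices is in the optimal matching and on the pair's expected contribution to it. A short example shows that on multi-graphs no deterministic pricing rule with this input improves on $3$ (Theorem~\ref{th:MQ}). For unrestricted vertex prices, the best guarantee lies in $[8/3,3]$, and we do not determine it.

Our main instance has deterministic unit edges, followed by a perfect matching of rare large edges. The adversary wants the accepted unit edges to block as many large edges as possible, so it tries not to cover both endpoints of one large edge. The unit edges form a bipartite Kneser graph, in which every small set of coordinates gives the adversary an arrival order of this kind. The difficulty is that prices may encode arbitrarily fine information about the vertices. We use an entropy argument to show that any fractional matching allowed by the prices can be spread over many allowed edges. Most small sets of coordinates then look independent of the prices, and the performance of the policy is bounded by a simple quadratic program.

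\subsection{Related Work}

Kleinberg and Weinberg~\cite{KW12} proved prophet inequalities for matroid intersections, which include our setting. For matroids, the cost of non-adaptive thresholds is studied in~\cite{FSZ21,Jia26}. Cohen-Addad et al.~\cite{CEFF16} showed that static prices can lose welfare through ties even when valuations are known. Huang~\cite{Hua26} proved that static prices for unit-demand buyers cannot beat the factor $2$ for any fixed supply. That proof, like ours, uses rare large values and averages over several arrival orders, but it relies on buyers choosing among items.

\paragraph{Online matching.} Our arrival orders expose a triangular structure like that in the hard instance of Karp, Vazirani and Vazirani~\cite{KVV90}. The greedy property that we use is familiar from the analysis of Ranking under random arrivals~\cite{KMT11,MY11}. The balanced loads in Section~\ref{sec:choice} are a form of the matching skeleton of Goel, Kapralov and Khanna~\cite{GKK12}. Our spreading lemma is related to the removal lemma for Kneser graphs of Friedgut and Regev~\cite{FR18}. We need a statement about subgraphs cut out by prices, and we prove it directly using the tensorization of strong data processing inequalities~\cite{AG76}.

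Apart from~\cite{GW19}, the closest work is that of Correa et al.~\cite{CCFPW24}. They proved that $d+1$ is the optimal guarantee of item prices for buyers who want at most $d$ items. Their tight example uses a buyer who chooses among several bundles, so for $d=2$ it is not an edge arrival instance. Soto and Verdugo~\cite{SV24} gave a lower bound of about $2.387$ for all online algorithms under edge arrivals in non-bipartite graphs. We take the device of ending with rare large edges from~\cite{GW19} and from the classical single-choice example.

\section{Preliminaries}

Let $G$ be a bipartite multi-graph with parts $L,R$ and edge set $E$. We write $u$ for a vertex of $L$, $w$ for a vertex of $R$, and $x$ for a vertex of either part. Given non-negative edge weights $\pi$, the \emph{load} $\pi(x)$ is the total weight of the edges at $x$, and $|\pi|$ is the total weight of all edges. We let $\pos{z}=\max\{z,0\}$.

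\paragraph{Bayesian online selection problem.} Each edge $e$ has an independent value $v_e\ge0$ from a known distribution. A \emph{$B$-price policy} fixes $B$ pairs of non-negative price vectors $(\mathbf l^s,\mathbf r^s)$, $s\in[B]$. It accepts an arriving edge $e=(u,w)$ exactly when both endpoints are uncovered and
\[
v_e\ \ge\ \min_{s\in[B]}\,(l^s_u+r^s_w).
\]
The vertex-additive policies of~\cite{GW19} are the case $B=1$. A \emph{randomized} policy draws all its prices from an arbitrary joint distribution before the first arrival.

\paragraph{Approximation guarantees.} Let $\opt$ be the expected value of a maximum-value matching. A policy has guarantee $\rho$ if its expected payoff is at least $\opt/\rho$ for every fixed arrival order. The policy may depend on the graph and the distributions, but not on the order. To bound randomized policies, it suffices to give one distribution over orders that is bad for every fixed choice of prices.

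\paragraph{Relative entropy.} Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy, $\kl(z\|a)$ for the relative entropy of two Bernoulli laws, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. We use the chain rule, convexity, data processing, and Pinsker's inequality $\|P-P'\|_1\le\sqrt{2D(P\|P')}$. We also use superadditivity: if $P'$ is a product measure, then the relative entropies of the marginals on disjoint blocks of coordinates sum to at most $D(P\|P')$.

\section{Lower Bound for Vertex Prices}

Fix $0<\gamma\le1/100$, an odd integer $m\ge\gamma^{-4}$, and a rational number $0<\delta\le\gamma/(10m)$. Put $p=\frac12-\delta$. Let $N$ be a sufficiently large multiple of $m$ such that $k=pN$ is an integer. Asymptotic notation refers to $N\to\infty$. Hidden constants may depend on $\gamma,m,\delta$, but not on the policy.

Both $L$ and $R$ are copies of the family of $k$-element subsets of $[N]$, so each has $n=\binom Nk$ vertices. There are two groups of edges.
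\begin{itemize}
\item The \emph{unit edges} $E_1$ are all pairs $(u,w)$ with $u\cap w=\emptyset$. Each has value $1$.
\item The \emph{large edges} $E_2$ form a fixed perfect matching of pairs with $|u\cap w|=1$. Each has value $1/(2\gamma)$ with probability $\gamma$ and value $0$ otherwise.
\end{itemize}
The pairs with $|u\cap w|=1$ form a regular bipartite graph of positive degree, so $E_2$ exists. For the same reason, $E_1$ contains a perfect matching. The prophet can start from that matching, add all large edges of positive value, and drop at most two unit edges for each of them. Hence
\begin{equation}\label{eq:opt}
\opt\ge\left(\tfrac32-2\gamma\right)n .
\end{equation}

The adversary draws a uniformly random $m$-element set $S\subseteq[N]$. The \emph{level} of a vertex $x$ is $h(x)=|x\cap S|$. In the order $\sigma_S$, the unit edges $(u,w)$ arrive by non-decreasing $h(u)+h(w)$, with equal sums ordered in any fixed way. The large edges arrive last.

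\subsection{Analysis of a fixed choice of prices}

A \emph{price set} is a set of the form $\{(u,w)\in E_1: l_u+r_w\le1\}$ for non-negative prices $\mathbf l,\mathbf r$. The set $A$ of unit edges that meet the thresholds of a $B$-price policy is a union of $B$ price sets. Before the large edges arrive, the policy builds the greedy matching $\cM$ of $A$ in the order $\sigma_S$.

\paragraph{Payoff.} Let $b(S)$ be the number of large edges with both endpoints covered by $\cM$. Exactly $n-2|\cM|+b(S)$ large edges have no covered endpoint, and each has expected value $1/2$. The expected payoff in the order $\sigma_S$ is therefore at most
\begin{equation}\label{eq:payoff}
|\cM|+\frac{n-2|\cM|+b(S)}2=\frac{n+b(S)}2 .
\end{equation}
Our goal is to show that $\E_S b(S)$ is at most about $n/8$.

\paragraph{Levels.} Partition $[0,1)$ into consecutive intervals $J_i=[t_i,t_{i+1})$ of lengths $\binom mi2^{-m}$, for $i=0,\dots,m$. Each length is at most $m^{-1/2}\le\gamma^2$. By symmetry $t_{m+1-i}=1-t_i$, so
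\begin{equation}\label{eq:triangle}
t_i+t_j<1\iff i+j\le m .
\end{equation}
The \emph{position} of a vertex $x$ is $X(x)=t_{h(x)}$. The endpoints of a unit edge are disjoint sets, so their positions sum to less than $1$.

Let $\nu$ be the law of a random pair $(U,W)$ of disjoint subsets of $[N]$ in which each element independently lies in $U$, in $W$, or in neither, with probabilities $p,p,2\delta$. The probability that $|U\cap S|=i$ and $|W\cap S|=j$ is
\[
\nu_{ij}=\frac{m!}{i!\,j!\,(m-i-j)!}\,p^{i+j}(2\delta)^{m-i-j}\ \ge\ (2\delta)^m\qquad\text{if } i+j\le m,
\]
and $\nu_{ij}=0$ otherwise. Put $\mu_i=\sum_j\nu_{ij}=|J_i|(1-2\delta)^i(1+2\delta)^{m-i}$. For every vertex $x$, the level $h(x)$ has the same hypergeometric law, which tends to $(\mu_i)_i$. Our choice of $\delta$ thus gives, for large $N$ and all $i$,
\begin{equation}\label{eq:close}
|J_i|,\quad \mu_i,\quad \Pr_S[h(x)=i]\quad\text{are within a factor $1+\gamma$ of one another.}
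\end{equation}

\paragraph{Certificates.} A \emph{certificate} for $A\subseteq E_1$ is a function $c:L\cup R\to[0,1]$ together with non-negative weights $\pi$ on $A$, such that
\[
c(u)+c(w)\ge1\quad\text{for all }(u,w)\in A,\qquad\text{with equality if }\pi(u,w)>0 .
\]
Let $\pi(x;j)$ be the weight of the edges from $x$ to vertices of level $j$, and define
\[
\err_S(c,\pi)=\sum_{x}\sum_{j=0}^m\left|\pi(x;j)-c(x)\frac{\nu_{h(x),j}}{\mu_{h(x)}}\right| .
\]
The error is small when most vertices $x$ have load close to $c(x)$ and divide it among the levels as $\nu$ does.

\begin{lemma}\label{lem:greedy}
For every $A\subseteq E_1$ and every certificate $(c,\pi)$ for $A$,
\[
\E_S b(S)\le\sum_x\pos{c(x)-\tfrac12}+23\gamma n+3(2\delta)^{-m}\,\E_S\err_S(c,\pi).
\]
\end{lemma}

\begin{proof}
Write $\eta=(2\delta)^{-m}\err_S(c,\pi)$, and define the \emph{core} $C=\{x:X(x)\le c(x)+\gamma\}$. Every edge of $A$ satisfies $X(u)+X(w)<1\le c(u)+c(w)$, so it has an endpoint in $C$. From~\eqref{eq:close} and $|J_i|\le\gamma^2$ we get
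\begin{equation}\label{eq:core}
\Pr_S[x\in C]\le c(x)+3\gamma,\qquad
\Pr_S\left[x\in C,\ X(x)\ge\tfrac12\right]\le\pos{c(x)-\tfrac12}+3\gamma .
\end{equation}
We will show that $\cM$ matches almost all of the core within itself, so that it covers few other vertices.

\medskip\noindent\emph{An approximate fractional matching of the core.}
For the analysis only, draw $\xi$ uniformly from $[0,\gamma]$, independently of $S$. Set $\xi_x=\xi$ on $L$ and $\xi_x=\gamma-\xi$ on $R$. Define the \emph{window} of $x$ and new weights on $A$ by
\[
T(x)=\{\tau\in[0,1-\gamma):\ \xi_x+c(x)\tau\in J_{h(x)}\},\qquad
y(u,w)=\pi(u,w)\,\frac{|T(u)\cap T(w)|}{\nu_{h(u),h(w)}} .
\]
Let $\omega_j(x)$ be the length of the set of $\tau\in T(x)$ with $\gamma-\xi_x+(1-c(x))\tau\in J_j$. These lengths sum to $|T(x)|$. The points $\xi_x+c(x)\tau$ and $\gamma-\xi_x+(1-c(x))\tau$ sum to less than $1$, so~\eqref{eq:triangle} gives $\omega_j(x)=0$ for $j>m-h(x)$. Since $c(u)+c(w)=1$ on the support of $\pi$,
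\[
y(x)=\sum_{j\le m-h(x)}\pi(x;j)\,\frac{\omega_j(x)}{\nu_{h(x),j}} .
\]
It follows that $\sum_x|y(x)-\hat y(x)|\le\eta$, where
\[
\hat y(x)=\frac{c(x)\,|T(x)|}{\mu_{h(x)}}
=\frac{\big|J_{h(x)}\cap[\xi_x,\ \xi_x+(1-\gamma)c(x))\big|}{\mu_{h(x)}} .
\]
By~\eqref{eq:close}, we have $\hat y(x)\le1+\gamma$ and $\E_S\hat y(x)\ge\frac{1-\gamma}{1+\gamma}\,c(x)$.

\medskip\noindent\emph{Good vertices.}
Call $x$ \emph{good} if $\cM$ matches it to a vertex $x'$ with
\[
X(x')\le\xi_{x'}+(1-c(x))\tau\qquad\text{for some }\tau\in T(x).
\]
In this case $x\in C$, because $X(x)\le\xi_x+c(x)\tau$. Also $x'\in C$, because $1-c(x)\le c(x')$.

Every edge $(u,w)$ with $y(u,w)>0$ has a good endpoint. Indeed, this edge is either accepted or blocked by an earlier edge. So, up to exchanging the sides, $u$ is matched to some $w'$ with $h(w')\le h(w)$. For $\tau\in T(u)\cap T(w)$ we then have
\[
X(w')\le X(w)\le\xi_w+c(w)\tau=\xi_{w'}+(1-c(u))\tau,
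\]
and $u$ is good. If $g$ is the number of good vertices, this gives
\[
\sum_x\hat y(x)-\eta\le\sum_xy(x)\le2\sum_{x\text{ good}}y(x)\le2(1+\gamma)g+2\eta .
\]
We take expectations and use $(1-\gamma)/(1+\gamma)^2\ge1-3\gamma$ and $\sum_xc(x)\le2n$ to obtain
\begin{equation}\label{eq:good}
2\E g\ge\sum_xc(x)-6\gamma n-3\E\eta .
\end{equation}

\medskip\noindent\emph{Edges with two good endpoints.}
Let $g_2$ be the number of such edges in $\cM$. Fix $S$, which determines $\cM$, and fix $(u,w)\in\cM$. Put $\theta=c(u)$, $Y_u=X(u)-\xi_u$ and $Y_w=X(w)-\xi_w$. If $u$ is good with witness $\tau$, then
\[
Y_u\ge\theta\tau-\gamma^2,\qquad Y_w\le(1-\theta)\tau .
\]
If $w$ is good with witness $\tau'$, then $c(w)\ge1-\theta$ gives
\[
Y_w\ge(1-\theta)\tau'-\gamma^2,\qquad Y_u\le\theta\tau' .
\]
Together these imply $|(1-\theta)Y_u-\theta Y_w|\le\gamma^2$. On the other hand,
\[
(1-\theta)Y_u-\theta Y_w=(1-\theta)X(u)-\theta X(w)+\theta\gamma-\xi .
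\]
Both endpoints can thus be good only when $\xi$ lies in a fixed interval of length $2\gamma^2$. Hence $\E g_2\le2\gamma n$.

\medskip\noindent\emph{Counting large edges.}
At least $g-g_2$ edges of $\cM$ lie inside $C$, and every covered vertex outside $C$ is matched into $C$. By~\eqref{eq:core} and~\eqref{eq:good}, the expected number of covered vertices outside $C$ is at most
\begin{equation}\label{eq:outside}
\E\big[\,|C|-2(g-g_2)\big]\le16\gamma n+3\E\eta .
\end{equation}
For a large edge $(u,w)$, the union $u\cup w$ misses $2\delta N+1$ elements. So $S\subseteq u\cup w$ except with probability at most $m(2\delta+1/N)\le\gamma$. In that event $h(u)+h(w)\ge m$. As $m$ is odd, one endpoint then has position at least $t_{(m+1)/2}=1/2$. By~\eqref{eq:core}, the expected number of large edges inside $C$ is at most $\sum_x\pos{c(x)-\frac12}+7\gamma n$. Every other large edge counted by $b(S)$ contains a covered vertex outside $C$. Adding~\eqref{eq:outside} completes the proof.
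\end{proof}

\subsection{Choice of the certificate}\label{sec:choice}

We first choose the loads. The constant $1/8$ comes from the following lemma.

\begin{lemma}\label{lem:balanced}
Every $A\subseteq E_1$ has a certificate $(c_0,\pi_0)$ with $c_0(x)=\pi_0(x)$ for all $x$ and
\[
\sum_x\pos{c_0(x)-\tfrac12}\le\frac n8 .
\]
\end{lemma}

\begin{proof}
Let $\pi_0$ minimize $\frac12\sum_x\pi(x)^2-|\pi|$ over non-negative weights on $A$. The minimum exists because the objective is continuous and coercive on this domain. Put $c_0(x)=\pi_0(x)$. The first-order conditions say that $c_0(u)+c_0(w)\ge1$ on $A$, with equality on the support of $\pi_0$. In particular, all loads are at most $1$, and
\[
\sum_xc_0(x)^2=\sum_{(u,w)\in A}\pi_0(u,w)\big(c_0(u)+c_0(w)\big)=|\pi_0|=\frac12\sum_xc_0(x).
\]
Therefore $\sum_x(c_0(x)-\frac14)^2=2n/16$. It remains to note that $\pos{z-\frac12}\le(z-\frac14)^2$ for all $z$, since $(z-\frac14)^2-(z-\frac12)=(z-\frac34)^2$.
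\end{proof}

We have not yet used the fact that $A$ comes from prices, and some such assumption is necessary. If $A$ is a single perfect matching, then $b(S)=n$ for every $S$. The next lemma shows that for prices we can redistribute the weights so that the error is small. We prove it in Section~\ref{sec:spread}.

\begin{lemma}[Spreading]\label{lem:spread}
Let $A'$ be a union of $B'$ price sets. Let $\pi_0$ be non-negative weights on $A'$ with loads $c_0(x)\le1$. Then there are non-negative weights $\pi$ on $A'$ with $\pi(x)\le c_0(x)$ for all $x$ and
\[
\E_S\err_S(c_0,\pi)=O\left(n\sqrt{\frac{\log(B'N)}N}\right).
\]
Moreover, either $\pi=0$ or $D\big(\pi/|\pi|\,\big\|\,\nu\big)=O(\log(B'N))$.
\end{lemma}

\begin{theorem}\label{th:main}
For every $\eps>0$ there is $\alpha>0$ such that the following holds for infinitely many $n$. There is an instance on a simple bipartite graph with $n$ vertices per side on which every randomized $B$-price policy with $B\le n^\alpha$ has expected payoff at most $(\frac38+\eps)\opt$ for some fixed arrival order. In particular, vertex-additive policies have no guarantee better than $8/3$.
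\end{theorem}

\begin{proof}
Fix the prices, and hence $A$. Take $(c_0,\pi_0)$ from Lemma~\ref{lem:balanced} and round the loads:
\[
c(u)=\frac{\lceil Nc_0(u)\rceil}N\quad(u\in L),\qquad c(w)=\frac{\lfloor Nc_0(w)\rfloor}N\quad(w\in R).
\]
Since $\lfloor N-z\rfloor=N-\lceil z\rceil$, the pair $(c,\pi_0)$ is still a certificate. So $\pi_0$ is supported on
\[
A'=\{(u,w)\in A:c(u)+c(w)=1\}.
\]
This set is a union of $B(N+1)$ price sets. To see this, take one of the $B$ price sets and a value $z\in\{0,\frac1N,\dots,1\}$. Change to $2$ the price of each $u$ with $c(u)\ne z$ and of each $w$ with $c(w)\ne1-z$. The resulting price sets have union $A'$.

Let $\pi$ be given by Lemma~\ref{lem:spread}. Then $(c,\pi)$ is a certificate for $A$. Replacing $c_0$ by $c$ changes each of $\err_S(\cdot,\pi)$ and $\sum_x\pos{c_0(x)-\frac12}$ by at most $2n/N$. Lemma~\ref{lem:greedy} yields
\[
\E_Sb(S)\le\frac n8+23\gamma n+O\left(n\sqrt{\frac{\log(BN)}N}\right).
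\]
We have $\log B\le\alpha\log n\le\alpha N$, so the last term is at most $\gamma n$ when $\alpha$ is small and $N$ is large. By~\eqref{eq:payoff}, the expected payoff over a random $S$ is at most
\begin{equation}\label{eq:final}
\left(\tfrac9{16}+12\gamma\right)n .
\end{equation}
The distribution of $S$ does not depend on the prices. Hence the same bound holds for any randomized policy and some fixed order $\sigma_S$. The ratio of~\eqref{eq:final} to the right side of~\eqref{eq:opt} tends to $3/8$ as $\gamma\to0$.
\end{proof}

\subsection{An iterative procedure that spreads the weights}\label{sec:spread}

We repeatedly pair up the endpoints of the edges in a new way, inside complete bipartite subgraphs of $E_1$. Each round respects the prices and loses a $1/N$ fraction of the weight. Up to a logarithmic term, it reduces the relative entropy to $\nu$ by a constant factor. The reduction comes from the following strong data processing inequality, whose factor is strictly below $1/2$.

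\begin{fact}\label{fact:thin}
Let $0<a<1$ and $\beta=a(1-a)/8$. Let $\Gamma$ be any random subset of a finite set $\Omega$. Obtain $\Gamma'$ by deleting each element of $\Gamma$ independently with probability $1/2$. Then
\[
D\big(\mathrm{law}(\Gamma')\,\big\|\,\mathrm{Ber}(a/2)^{\Omega}\big)\le\left(\tfrac12-\beta\right)D\big(\mathrm{law}(\Gamma)\,\big\|\,\mathrm{Ber}(a)^{\Omega}\big).
\]
\end{fact}

\begin{proof}
The function $F(z)=\frac12\kl(z\|a)-\kl(\frac z2\|\frac a2)$ satisfies $F(a)=F'(a)=0$ and
\[
F''(z)=\frac1{2z(1-z)}-\frac1{z(2-z)}=\frac1{2(1-z)(2-z)}\ge\frac14 .
\]
As $\kl(z\|a)\le\frac{(z-a)^2}{a(1-a)}$, we get $F(z)\ge(z-a)^2/8\ge\beta\,\kl(z\|a)$. This is the claim for one element.

In general, view both sets as bit strings and let $z_i=\Pr[\Gamma_i=1\mid\Gamma_{<i}]$. Then $\Pr[\Gamma'_i=1\mid\Gamma'_{<i}]=\frac12\E[z_i\mid\Gamma'_{<i}]$. By the chain rule and convexity, the left side of the claim is at most $\sum_i\E\kl(\frac{z_i}2\|\frac a2)$. This is at most $(\frac12-\beta)\sum_i\E\kl(z_i\|a)$, which equals the right side.
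\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
If $|\pi_0|<n/N$, then $\pi=0$ has error $2|\pi_0|<2n/N$ and we are done. Assume $|\pi_0|\ge n/N$. Put $a=2\delta/(1-p)$ and $\beta=a(1-a)/8$.

\medskip\noindent\emph{One round.}
Let $P$ be a probability distribution on $A'$ whose two marginals are at most $2N/n$ at every vertex. We construct a distribution $P'$ on $A'$ whose marginals are at most $(1-1/N)^{-1}$ times those of $P$, and such that
\begin{equation}\label{eq:round}
D(P'\|\nu)\le(1-\beta)\,D(P\|\nu)+O(\log(B'N)).
\end{equation}

Extend both $P$ and $\nu$ to triples $(U,W,Z)$ as follows. Let $\Gamma=[N]\setminus(U\cup W)$, and form $Z$ by adding each element of $\Gamma$ to $U$ independently with probability $1/2$. Subscripts will denote marginals.

Since $k$ is a mode of $\mathrm{Bin}(N,p)$, every $u\in L$ has $\nu_U(u)\ge\frac1{(N+1)n}$. Thus $D(P_U\|\nu_U)\le\Lambda$, where $\Lambda=\log(2N(N+1))$. Given $U=u$, the sets $W$ and $\Gamma$ determine each other, and under $\nu$ the set $\Gamma$ has law $\mathrm{Ber}(a)^{[N]\setminus u}$. The set $Z\setminus u$ is obtained from $\Gamma$ as in Fact~\ref{fact:thin}. The chain rule therefore gives
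\begin{equation}\label{eq:half}
D(P_{UZ}\|\nu_{UZ})\le\Lambda+\left(\tfrac12-\beta\right)D(P_{UW}\|\nu_{UW}).
\end{equation}
The same bound holds for $(W,Z)$, by exchanging $U$ with $W$ and $Z$ with its complement.

Assign each edge of $A'$ to one price set that contains it. Fix a set $z$ and an index $s\in[B']$. Consider the part of $P$ on which $Z=z$ and the edge is assigned to price set $s$. Sort its edges $(u,w)$ by non-decreasing $l^s_u$ and cut it into $N$ consecutive pieces of equal mass, splitting atoms where needed. For $i=1,\dots,N-1$, form a new piece of that same mass by drawing $u$ from piece $i$ and, independently, $w$ from piece $i+1$.

Each new pair $(u,w)$ is a unit edge, because $u\subseteq z$ and $w\cap z=\emptyset$. It also belongs to price set $s$. Indeed, piece $i+1$ contains an edge $(u',w)$, so
\[
l^s_u+r^s_w\le l^s_{u'}+r^s_w\le1 .
\]
Over all $z$ and $s$, the new pieces have total mass $1-1/N$. Normalize them to obtain a law $P'$ of $(U,W,Z)$. By construction,
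\[
(1-\tfrac1N)P'_{UZ}\le P_{UZ},\qquad(1-\tfrac1N)P'_{WZ}\le P_{WZ},
\]
which gives the claim about the marginals.

We can thus write $P_{UZ}=(1-\frac1N)P'_{UZ}+\frac1NP''$ for some distribution $P''$. The weighted average of the relative entropies of the two components exceeds that of the mixture by at most $\log2$. Hence
\begin{equation}\label{eq:mix}
(1-\tfrac1N)\,D(P'_{UZ}\|\nu_{UZ})\le D(P_{UZ}\|\nu_{UZ})+\log2,
\end{equation}
and likewise for $(W,Z)$.

Given $Z$, the law $P'$ is a mixture of at most $B'N$ product distributions, so $I_{P'}(U;W\mid Z)\le\log(B'N)$. Under $\nu$, the sets $U$ and $W$ are independent given $Z$: the coordinates are independent, and $U$ and $W$ are confined to $Z$ and to its complement, respectively. Consequently,
\begin{align*}
D(P'_{UW}\|\nu_{UW})&\le D(P'_{UWZ}\|\nu_{UWZ})\\
&=I_{P'}(U;W\mid Z)+D(P'_{UZ}\|\nu_{UZ})+D(P'_{WZ}\|\nu_{WZ})-D(P'_Z\|\nu_Z)\\
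&\le\log(B'N)+\frac{(1-2\beta)\,D(P_{UW}\|\nu_{UW})+2\Lambda+2\log2}{1-1/N},
\end{align*}
where the last inequality uses~\eqref{eq:half} and~\eqref{eq:mix}. For $N\ge1/\beta$ this proves~\eqref{eq:round}.

\medskip\noindent\emph{Iteration.}
Start from $P_0=\pi_0/|\pi_0|$. Every unit edge has $\nu$-probability at least $(2\delta)^N$, so $D(P_0\|\nu)=O(N)$. Run $\lceil\beta^{-1}\log N\rceil$ rounds. Let $P_i$ be the distribution after round $i$, and put $\pi_i=(1-1/N)^i|\pi_0|P_i$. The loads of $\pi_i$ never increase, and for large $N$ we have $|\pi_i|\ge n/(2N)$ throughout. So the marginals of $P_i$ stay at most $2N/n$, as each round requires.

Let $\pi$ be the final weights and $P=\pi/|\pi|$. Summing the geometric series from~\eqref{eq:round} gives $D(P\|\nu)=O(\log(B'N))$. Moreover,
\begin{equation}\label{eq:loss}
\sum_x|c_0(x)-\pi(x)|=2(|\pi_0|-|\pi|)=O\left(\frac{n\log N}N\right).
\end{equation}

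\medskip\noindent\emph{Restriction to $S$.}
For $u\in L$ with $\pi(u)>0$, let $P^u$ and $\nu^u$ be the laws of $W$ given $U=u$. The law $\nu^u$ is a product measure. We may generate $S$ as one block of a uniformly random partition of $[N]$ into $N/m$ blocks of size $m$. By superadditivity, the two laws of $W\cap S$ then have expected relative entropy at most $\frac mND(P^u\|\nu^u)$.

The event $|W\cap S|=j$ has probability $\pi(u;j)/\pi(u)$ under $P^u$ and $\nu_{h(u),j}/\mu_{h(u)}$ under $\nu^u$. Data processing, Pinsker's inequality, Jensen's inequality and the chain rule now give
\[
\E_S\sum_{u\in L}\sum_j\left|\pi(u;j)-\pi(u)\frac{\nu_{h(u),j}}{\mu_{h(u)}}\right|
\le\sum_{u:\,\pi(u)>0}\pi(u)\sqrt{\frac{2m}ND(P^u\|\nu^u)}
\le n\sqrt{\frac{2m}ND(P\|\nu)} .
\]
The same bound holds on $R$. Adding~\eqref{eq:loss} proves the lemma.
\end{proof}

\subsection{Random tie breaking}

Now let a vertex-additive policy choose a probability $q\in[0,1]$ along with its prices. A feasible edge whose value equals its threshold is accepted if an independent coin of bias $q$ succeeds.

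\begin{theorem}\label{th:ties}
For every $\eps>0$ there is an instance on a simple bipartite graph on which every randomized vertex-additive policy with a common tie-breaking probability has expected payoff at most $(\frac38+\eps)\opt$ for some fixed arrival order.
\end{theorem}

\begin{proof}
Consider first the instance above. The graph $E_1$ has degree $\Delta=\binom{N-k}{2\delta N}\ge2^{2\delta N}$. Fix the prices and $q$, and toss a coin for every unit edge in advance. We claim that the expected payoff over $S$ and the coins is at most $(\frac9{16}+13\gamma)n$, unless
\begin{equation}\label{eq:window}
\gamma/\Delta<q<\Delta^{-1/2}.
\end{equation}

Suppose that $q\le\gamma/\Delta$. The unit edges with $l_u+r_w<1$ form a price set, as one sees by raising the prices slightly. For this set the proof of Theorem~\ref{th:main} gives $\E_Sb(S)\le(\frac18+24\gamma)n$. The coins add at most $qn\Delta\le\gamma n$ edges to the set in expectation.

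Adding one edge changes the set of vertices covered by the greedy matching in at most two vertices. Indeed, the symmetric difference has size at most two just after the new edge arrives. Any later edge taken in only one of the two runs removes at least one vertex from the difference and adds at most one. So each added edge raises $b(S)$ by at most $2$, and the claim follows from~\eqref{eq:payoff}.

Suppose next that $q\ge\Delta^{-1/2}$. Let $(c,\pi)$ be the certificate built in the proof of Theorem~\ref{th:main} for the policy that accepts all ties. Put $\pi'(e)=\pi(e)/q$ if the coin of $e$ succeeds, and $\pi'(e)=0$ otherwise. Then $(c,\pi')$ is a certificate for the set of unit edges that the policy is willing to accept. By Lemma~\ref{lem:greedy}, it is enough to show that replacing $\pi$ by $\pi'$ adds $o(n)$ to the expected error. We may assume $\pi\ne0$.

Let $H$ be the set of edges with $\pi(e)>q/N$. There are at most $nN/q$ of them. As $\nu$ is constant on the $n\Delta$ unit edges, $\nu(H)\le N\Delta^{-1/2}$. For $P=\pi/|\pi|$, data processing gives
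\[
P(H)\log\frac1{\nu(H)}\le D(P\|\nu)+\log2=O(\log N).
\]
Thus $H$ has weight $o(n)$ under $\pi$, and the same expected weight under $\pi'$. For fixed $S,x,j$, the edges outside $H$ contribute to $\pi'(x;j)-\pi(x;j)$ a random variable of mean zero and variance at most $\pi(x)/N\le1/N$. They add at most $2n(m+1)/\sqrt N$ to the expected error. This proves the claim.

Finally, take the disjoint union of $K=\lceil1/\gamma\rceil$ instances whose degrees grow so quickly that their intervals~\eqref{eq:window} are disjoint. Divide the values in each instance by its own $n$. Present the instances one after another, each in its random order. Any $q$ satisfies~\eqref{eq:window} for at most one of them, and that one pays at most $1$ by~\eqref{eq:payoff}. The expected payoff is thus at most $(\frac9{16}+14\gamma)K$, while $\opt\ge(\frac32-2\gamma)K$. Averaging over the prices and $q$, and taking $\gamma$ small, proves the theorem.
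\end{proof}

\section{Lower Bound for Prices Computed from $\mathbf M$ and $\mathbf Q$}

Following~\cite{GW19}, let $Q_{uw}$ be the probability that the optimal matching contains an edge between $u$ and $w$. Let $M_{uw}$ be the expected value that it collects from such edges. The prices of Gravin and Wang are a deterministic function of the matrices $\mathbf M$ and $\mathbf Q$.

Consider any such function, with ties accepted. Let $L=R=\{1,2\}$, and let $\mathbf l,\mathbf r$ be the prices returned when $\mathbf Q$ is the identity matrix and $\mathbf M=3\mathbf Q$. Put $s_i=l_i+r_i$, and assume by symmetry that $s_1\le s_2$. In each case below, the unique optimal matching always uses the pairs $(1,1)$ and $(2,2)$, and each pair contributes $3$ in expectation. So the instance has the required matrices and $\opt=6$.

\begin{enumerate}
\item Suppose $s_1+s_2\le4$. One of the pairs $(1,2)$ and $(2,1)$ has threshold at most $2$. An edge on that pair arrives first, with value equal to its threshold. It is followed by edges $(1,1)$ and $(2,2)$ of value $3$. The first edge is accepted and blocks both others, so the payoff is at most $2$.

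\item Suppose $s_1+s_2>4$ and $s_1\le1$, so that $s_2>3$. An edge $(1,1)$ of value $s_1$ arrives first. It is followed by a parallel edge $(1,1)$ and an edge $(2,2)$, both of value $3$. The policy accepts only the first edge, so the payoff is at most $1$.

\item Suppose $s_1+s_2>4$ and $s_1>1$. Fix $0<\gamma<1$ and put $z_i=\min\{s_i,3\}-\gamma>0$. The only edges are $(1,1)$ and $(2,2)$. Edge $(i,i)$ has value $z_i+(3-z_i)/\gamma$ with probability $\gamma$, and value $z_i$ otherwise. The policy rejects the value $z_i$, so its expected payoff is at most
\[
\sum_{i=1}^2(3-z_i+\gamma z_i)\le\pos{3-s_1}+\pos{3-s_2}+8\gamma\le2+8\gamma .
\]
The last inequality follows from $s_1+s_2>4$ if $s_2\le3$, and from $s_1>1$ otherwise.
\end{enumerate}

Letting $\gamma$ tend to $0$ gives a bound that matches the guarantee of~\cite{GW19}.

\begin{theorem}\label{th:MQ}
For every deterministic rule that maps $(\mathbf M,\mathbf Q)$ to vertex prices and every $\eps>0$, there are an instance on a bipartite multi-graph with two vertices per side and an arrival order for which the resulting vertex-additive policy has expected payoff at most $(\frac13+\eps)\opt$.
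\end{theorem}

\end{document}
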